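# Spectrally Learning Gaussian Free Fields from Polylogarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelner, Koehler, Meka and Moitra showed that the graph of a nondegenerate attractive Gaussian graphical model can be recovered from $O(\log n)$ samples, whatever the condition number. We ask whether a comparable number of samples determines the variance of *every* linear statistic up to a factor $1\pm\varepsilon$.

For Gaussian free fields it does. We give a polynomial-time algorithm that spectrally approximates the precision matrix of any nondegenerate free field from $\varepsilon^{-4}\operatorname{polylog}(n/\varepsilon)$ samples. It assumes nothing about the condition number or the boundary conditions, and the fourth power of $1/\varepsilon$ is necessary. For attractive models, which are free fields up to a rescaling of the variables, $\Omega(n/\varepsilon^2)$ samples are needed. This remains true on a known path, with every scale known to within $1\pm O(\varepsilon/n)$.

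## 1 Introduction

### 1.1 Background

Let $X\sim N(0,\Sigma)$ be an $n$-dimensional Gaussian graphical model (GGM) with precision matrix $\Theta=\Sigma^{-1}$. The model is *attractive* if $\Theta_{ij}\le0$ for $i\ne j$. It is a *Gaussian free field* (GFF) if
$$\Theta=L+\operatorname{diag}(\mu),$$
where $L$ is the Laplacian of a graph with nonnegative weights and $\mu\ge0$. We call $\mu$ the *mass*. It records how strongly each vertex is tied to a zero boundary condition. A model is *$\kappa$-nondegenerate* if every nonzero off-diagonal entry satisfies $|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}$. This places no lower bound on the nonzero masses.

Misra, Vuffray and Lokhov [MVL] proved that the graph of a sparse nondegenerate GGM is determined by $O(\log n)$ samples, however ill-conditioned $\Theta$ is. Kelner, Koehler, Meka and Moitra [KKMM] achieved this in polynomial time for attractive and walk-summable models. Their analysis uses the fact that an attractive model becomes a GFF when its variables are suitably rescaled. The rescaling preserves the graph, so their algorithms never need to know it.

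For prediction or uncertainty quantification, one needs more than the graph. The natural target that makes no reference to conditioning is an *$\varepsilon$-spectral approximation*:
$$(1-\varepsilon)\Theta\preceq\hat\Theta\preceq(1+\varepsilon)\Theta .$$
It gives every eigenvalue, every conditional variance and the variance of every linear statistic up to a factor $1\pm O(\varepsilon)$. Inverting the sample covariance achieves it with $O(n/\varepsilon^2)$ samples [Ver]. Guarantees for sparse models in operator norm [RWRY, CLZ] imply it only after paying for the condition number.

For a nondegenerate GFF, the edge weights are easy to estimate multiplicatively once the graph is known. The difficulty is the mass. On a path with unit weights, masses of order $n^{-2}$ govern the largest eigenvalues of $\Sigma$, yet each lies far below the accuracy to which its row of $\Theta$ can be estimated. The same model may also contain large masses, and masses at all scales in between. So we ask:

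*Can an ill-conditioned free field be learned spectrally from far fewer than $n$ samples, and does it matter whether the scaling of the variables is known?*

### 1.2 Our Results

We write $d$ for the maximum degree. The notation $\tilde O$ hides a fixed power of $\log(n/(\kappa\varepsilon))$.

#### Gaussian free fields

**Theorem 1** (Informal version of Theorem 5). *An $\varepsilon$-spectral approximation of any $\kappa$-nondegenerate GFF can be computed in polynomial time from $\tilde O(d/\kappa^2+1/(\kappa^2\varepsilon^4))$ samples.*

Nondegeneracy is used only to learn $L$. The main step holds on every weighted graph.

**Theorem 2** (Informal version of Theorem 4). *Let $L$ be any known Laplacian and let $\mu\ge0$ be unknown. From $\tilde O(\varepsilon^{-4})$ samples, one can compute in polynomial time a vector $\nu\ge0$ such that $L+\operatorname{diag}(\nu)$ is an $\varepsilon$-spectral approximation of $L+\operatorname{diag}(\mu)$.*

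The vector $\nu$ need not be close to $\mu$ entrywise. Instead we match their *potentials* $G\nu$ and $G\mu$, where $G=(L+\operatorname{diag}(a))^{-1}$ for an auxiliary mass $a$. The proof has three ingredients.

1. An error of $\beta$ in the potential causes a spectral error of about $\sqrt\beta$. This is the source of the fourth power.
2. The potential at a vertex $l$ equals $\sum_i\mu_i\varphi_l(i)^2$, where $\varphi_l$ is the entrywise square root of column $l$ of $G$. We arrange for $\varphi_l$ to have energy $O(\log n)$. The variance of one linear statistic then reveals the potential at $l$, up to a bias that is quadratic in the error of our current guess.
3. A doubling procedure finds an $a$ that is much larger than $\mu$ in the sense of potentials, but spectrally at most a polylogarithmic multiple of $\Theta$. For such an $a$, iterating the measurement removes the bias.

#### Information-theoretic bounds

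**Theorem 3** (Informal version of Theorem 6). *Finding an $\varepsilon$-spectral approximation requires*

1. *$\Omega(\min\{\varepsilon^{-4},\,n\varepsilon^{-2}\})$ samples for $\frac15$-nondegenerate GFFs of degree three, even if $L$ is known;*
2. *$\Omega(n/\varepsilon^2)$ samples for a known GFF on a path whose variables have been multiplied by unknown factors $1\pm O(\varepsilon/n)$;*
3. *$\Omega(n/\varepsilon^2)$ samples for GFFs on a known star, where $\kappa$ is of order $n^{-1/2}$.*

So for fixed $\kappa\le1/5$, the sample complexity of GFFs is $\min\{\varepsilon^{-4},n\varepsilon^{-2}\}$ up to logarithmic factors. For attractive models, and hence for walk-summable models, it is $\Theta(n/\varepsilon^2)$, the same as for an arbitrary Gaussian. The rescaling that is irrelevant to structure learning separates polylogarithmic from linear sample complexity here. The third bound shows that nondegeneracy cannot be dropped from Theorem 1.

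### 1.3 Further Discussion

We know of no earlier spectral guarantee from $o(n)$ samples that holds for all nondegenerate GFFs. The closest statistical results use weaker losses. Soloff, Guntuboyina and Jordan [SGJ] bound the symmetrized Stein loss of the attractive maximum likelihood estimator, which controls the eigenvalues of $\hat\Theta\Sigma$ on average. They also show that, with $m$ samples from $N(0,I)$, this estimator overestimates the top eigenvalue by $\Omega(n/\sqrt m)$. Pavez [Pav] proves an averaged guarantee under Laplacian constraints. Chen and Sanz-Alonso [CS] estimate ill-conditioned precision matrices of spatial processes from polylogarithmically many samples, with error measured relative to $\|\Theta\|$. Echave-Sustaeta Rodríguez, Abiad and Röttger [EAR] obtain spectral approximations of a fitted model, by sparsifying it.

Spectral recovery is known when one can multiply chosen vectors by $\Sigma$, both for Laplacians [JLM+] and for elliptic operators [SO]. A polylogarithmic number of samples does not provide such products.

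Several of our tools come from potential theory. The Hardy weight built from the square root of a superharmonic function appears in [KPP]. Lemma 2 is a discrete relative of the Maz'ya–Verbitsky criterion for signed potentials [MV]. Lemma 3 follows the entropy method for random walk kernels, as in [BDKY]. Lemma 7 uses the argument behind Kato's inequality [Kat]. For $n=1$, our refinement step is Newton's iteration for a reciprocal.

The power of the logarithm in our bounds is in the hundreds, and we have not tried to reduce it. The results are therefore asymptotic. We leave open the optimal joint dependence on $\kappa$ and $\varepsilon$, and the case of diagonally dominant matrices with positive off-diagonal entries.

## 2 Preliminaries

**Notation.** Products, quotients, square roots and inequalities of vectors are entrywise, and $f_\pm=\max(\pm f,0)$. A vector that is added to a matrix, or compared with one using $\preceq$, stands for the corresponding diagonal matrix. Thus $\Theta=L+\mu$. We write $\|f\|_M^2=f^TMf$ and $\langle f,g\rangle_M=f^TMg$.

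The edge weights are $c_{ij}\ge0$, and $\sum_{ij}$ counts each edge once, so $\|f\|_L^2=\sum_{ij}c_{ij}(f_i-f_j)^2$. Let $\Gamma(f)_i=\sum_jc_{ij}(f_i-f_j)^2$. For $A=L+a$, direct expansion gives
$$\Gamma(f)=2f\cdot Af-A(f^2)-af^2. \tag{1}$$
We will often use the implication
$$0\preceq M\preceq K\Theta\quad\Longrightarrow\quad\|Mf\|_\Sigma^2\le K\|f\|_M^2, \tag{2}$$
which holds because $M^{1/2}\Sigma M^{1/2}\preceq KI$.

We assume that the graph of $L$ is connected. Otherwise the algorithm is run on each component, with the same parameters.

**Variance queries.** A *variance query* with tolerance $\tau\le 1/2$ takes a vector $y$ and returns a number in $(1\pm\tau)\,y^T\Sigma y$. By $\chi^2$ concentration, a batch of $n$ queries can be answered with probability $1-\delta$ from $O(\tau^{-2}\log(n/\delta))$ fresh samples.

**Parameters.** Let $n\ge2$ and $\varepsilon\in(0,1/2)$. Put $\Lambda=\lceil C_0\log n\rceil$ and
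$$s=\Lambda^{-117},\quad\theta=\Lambda^{-132},\quad K=\Lambda^{135},\quad\gamma=\Lambda^{-19},\quad\omega=\Lambda^{-155},\quad\eta=\varepsilon^2\Lambda^{-175},\quad\tau=\frac{\eta}{4K}.$$
The absolute constant $C_0$ is large enough that $\Lambda\ge\log(40n^3K)$ and that $\Lambda$ exceeds every absolute constant needed below. Note that $\theta K=\Lambda^3$ and $\theta/s=\Lambda^{-15}$.

## 3 Structural results for free fields

### 3.1 Background: potentials and Hardy's inequality

Let $a\ge0$ be nonzero, let $A=L+a$, and let $G=A^{-1}$. Then $G_{li}$ is the expected time spent at $i$ by a continuous-time random walk that starts at $l$ and is killed at rate $a$. The following properties are standard.

**Fact 1.** *The entries of $G$ are positive and are nonincreasing functions of $a$. Also $Ga=\mathbf 1$. If $Au\ge0$ and $Au'\ge0$, then $A\min(u,u')\ge0$.*

In particular, $\Sigma$ has positive entries and $\Sigma\mu=\mathbf 1$.

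**Lemma 1** (Hardy's inequality). *If $w>0$, then $(Aw)/w\preceq A$. If $\nu\ge0$ and $G\nu\le r$, then $\nu\preceq rA$.*

*Proof.* The first claim follows from the identity
$$\|f\|_A^2-\sum_i\frac{(Aw)_i}{w_i}f_i^2=\sum_{ij}c_{ij}w_iw_j\Big(\frac{f_i}{w_i}-\frac{f_j}{w_j}\Big)^2 .$$
For the second, we may assume $\nu\neq0$ and take $w=G\nu$. ∎

### 3.2 A small potential implies a small spectral error

**Lemma 2.** *Let $\Delta\in\mathbb R^n$ and $v=G\Delta$. Suppose $|v|\le\beta$ and $G|\Delta|\le r$. Then $G\Gamma(v)\le2\beta r$, and for every $f$,*
$$\Big|\sum_i\Delta_if_i^2\Big|\le\big(\beta+2\sqrt{\beta r}\big)\|f\|_A^2 .$$

*Proof.* By (1), $G\Gamma(v)=2G(v\Delta)-v^2-G(av^2)\le2\beta r$. Lemma 1 then gives $\Gamma(v)\preceq2\beta rA$. Since $\Delta=Av$,
$$\sum_i\Delta_if_i^2=\sum_ia_iv_if_i^2+\sum_{ij}c_{ij}(v_i-v_j)(f_i+f_j)(f_i-f_j).$$
The first sum has absolute value at most $\beta\|f\|_A^2$. By Cauchy–Schwarz, the second has absolute value at most $\sqrt2\,\|f\|_{\Gamma(v)}\|f\|_L\le2\sqrt{\beta r}\,\|f\|_A^2$. ∎

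### 3.3 Square roots of Green's functions

The energy of the square root of a column of $G$ can grow with the number of variance scales that the walk crosses. To remove this dependence, we include in $a$ a mass that kills the walk as it descends through those scales.

Given estimates $\hat\sigma_i^2\in(1\pm\frac12)\Sigma_{ii}$, define
$$b_i=\frac1{2n\hat\sigma_i^2},\qquad g=(L+b)^{-1}\mathbf 1,\qquad h_i=\sum_jc_{ij}\Big(1-\frac{g_j}{g_i}\Big)_+^2 . \tag{3}$$

**Definition 1.** A mass $a$ is *admissible* if $a\ge b+h$ and $L+a\preceq K\Theta$. For such an $a$ we write $A=L+a$, $G=A^{-1}$, $\varphi_l=\sqrt{Ge_l}$ and $V=G\mu$.

For every $\nu\ge0$ we have $\|\varphi_l\|_\nu^2=(G\nu)_l$. In particular $\|\varphi_l\|_a=1$.

**Lemma 3.** *We have $L+b+h\preceq18\Theta$. If $a$ is admissible, then $a\le3nKb$, and for every $l$,*
$$A\varphi_l\ge0\qquad\text{and}\qquad\|\varphi_l\|_L^2\le\Lambda .$$

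*Proof.* We have $1/(3n\Sigma_{ii})\le b_i\le1/(n\Sigma_{ii})$. A correlation matrix has norm at most $n$, so $b\preceq\Theta$ and $L+b\preceq2\Theta$. Using $1-\sqrt x=\frac12(1-x)+\frac12(1-\sqrt x)^2$ and $(L+b)g=\mathbf 1$, we get
$$\frac{((L+b)\sqrt g)_i}{\sqrt{g_i}}=\frac{b_i}2+\frac1{2g_i}+\frac12\sum_jc_{ij}\Big(1-\sqrt{g_j/g_i}\Big)^2\ge\frac{h_i}8 .$$
By Lemma 1, $h\preceq8(L+b)\preceq16\Theta$, which proves the first claim.

Now let $a$ be admissible. From $a_ie_ie_i^T\preceq K\Theta$ we get $a_i\le K/\Sigma_{ii}\le3nKb_i$. Fix $l$ and write $\varphi=\varphi_l$ and $w=\varphi^2$. By (1), $2\varphi\cdot A\varphi=\Gamma(\varphi)+e_l+aw\ge0$, so $A\varphi\ge0$.

It remains to bound the energy. Let $p=aw$, which is a probability vector, and let $R=w/g$. Since $G\le(L+b)^{-1}$ entrywise, $R\le1$. Since $(L+b)^{-1}b=\mathbf 1$, each entry in column $i$ of $(L+b)^{-1}$ is at most $1/b_i$, so $g_i\le n/b_i$. By Jensen's inequality,
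$$H:=\sum_ip_i\log\frac1{R_i}\le\log\sum_ia_ig_i\le\log(3n^3K).$$
Because $Lw=e_l-p$,
$$\sum_{ij}c_{ij}(w_i-w_j)(\log R_i-\log R_j)=\log R_l+H\le H. \tag{4}$$

Orient each edge so that $w_i\ge w_j$. Put $x=\log(w_i/w_j)\ge0$ and $y=\log(g_i/g_j)$, so the edge contributes $c_{ij}(w_i-w_j)(x-y)$ to (4). Call the edge *steep* if $y>x/2$.

On a steep edge,
$$(\varphi_i-\varphi_j)^2=w_i(1-e^{-x/2})^2\le w_i(1-e^{-y})^2 .$$
So the steep edges contribute at most $\sum_iw_ih_i\le\sum_ip_i=1$ to $\|\varphi\|_L^2$.

Next consider the negative terms of (4), which have $y>x$. For these, $w_i-w_j\le w_i(1-e^{-y})$ and
$$y-x=\log\frac{R_j}{R_i}\le\min\Big(y,\log\frac1{R_i}\Big)\le(1-e^{-y})\Big(1+\log\frac1{R_i}\Big).$$
The last step uses $u\le(1-e^{-u})(1+u)$ for $u\ge0$. The negative terms therefore have total size at most $\sum_iw_ih_i(1+\log(1/R_i))\le1+H$.

On an edge that is not steep,
$$(w_i-w_j)(x-y)\ge\tfrac12(w_i-w_j)\log(w_i/w_j)\ge2(\varphi_i-\varphi_j)^2 .$$
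By (4), these edges contribute at most $\frac12(2H+1)$ to $\|\varphi\|_L^2$. In total, $\|\varphi\|_L^2\le H+\frac32\le\Lambda$. ∎

## 4 Estimating potentials from variances

Fix an admissible $a$. Given a guess $\nu\ge0$ for the mass, define the *score* at $l$ by
$$F_l(\nu)=2\varphi_l^Ty-\|\varphi_l\|_L^2-y^T\Sigma y,\qquad\text{where } y=(L+\nu)\varphi_l .$$
Only the last term is unknown. Let $\hat F_l(\nu)$ be the result of replacing it by the answer to a variance query with tolerance $\tau$.

**Lemma 4.** *Write $\varphi=\varphi_l$. Then*
$$F_l(\nu)=V_l-\|(\mu-\nu)\varphi\|_\Sigma^2=\min_\psi\Big\{\|\psi\|_L^2+\|\varphi-\psi\|_\mu^2+2\langle\varphi,\psi\rangle_\nu\Big\}, \tag{5}$$
*and the minimizer satisfies $L\psi=\mu(\varphi-\psi)-\nu\varphi$. If $G\nu\le1$, then $\|(L+\nu)\varphi\|_\Sigma^2\le4K$, and so $|\hat F_l(\nu)-F_l(\nu)|\le\eta$.*

*Proof.* We have $(\mu-\nu)\varphi=\Theta\varphi-y$. Expanding its squared $\Sigma$-norm gives the first equality. The expression in braces equals $V_l+\|\psi\|_\Theta^2-2\psi^T((\mu-\nu)\varphi)$. It is minimized when $\Theta\psi=(\mu-\nu)\varphi$, which gives the second equality and the equation for $\psi$.

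If $G\nu\le1$, then $\nu\preceq A\preceq K\Theta$ by Lemma 1. By (2) and Lemma 3,
$$\|y\|_\Sigma\le\|\varphi\|_L+\sqrt K\,\|\varphi\|_\nu\le\sqrt\Lambda+\sqrt K\le2\sqrt K. \qquad ∎$$

Thus the score never exceeds $V_l$. To control its bias, we must bound $\|(\mu-\nu)\varphi\|_\Sigma$ in terms of the potential of $\mu-\nu$, since the masses themselves will not be close.

**Lemma 5.** *Let $\Delta,v,\beta,r$ be as in Lemma 2, and let $\rho=A\varphi_l$. Then $\rho\ge0$, $\|\rho\|_\Sigma^2\le4K$, and*
$$\|\Delta\varphi_l-v\rho\|_\Sigma\le\sqrt{\beta r}+\beta\sqrt\Lambda .$$

*Proof.* The first two claims follow from Lemma 3 and from Lemma 4 with $\nu=a$. Write $\varphi=\varphi_l$. Then $\Delta\varphi-v\rho=\varphi\cdot Lv-v\cdot L\varphi$, so for every $\psi$,
$$\psi^T(\Delta\varphi-v\rho)=\sum_{ij}c_{ij}(\psi_i-\psi_j)(v_i\varphi_j-v_j\varphi_i).$$
Since $\|\psi\|_L\le\|\psi\|_\Theta$, duality and Cauchy–Schwarz give
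$$\|\Delta\varphi-v\rho\|_\Sigma^2\le\sum_{ij}c_{ij}(v_i\varphi_j-v_j\varphi_i)^2 .$$
Now decompose
$$v_i\varphi_j-v_j\varphi_i=(v_i-v_j)\frac{\varphi_i+\varphi_j}2-\frac{v_i+v_j}2(\varphi_i-\varphi_j).$$
The weighted sum of squares of the first term is at most $\frac12\sum_i\varphi_i^2\Gamma(v)_i=\frac12(G\Gamma(v))_l\le\beta r$, by Lemma 2. That of the second term is at most $\beta^2\Lambda$. The triangle inequality finishes the proof. ∎

## 5 Learning free fields efficiently

> **Algorithm ScreenAndRefine**$(L,\varepsilon)$
>
> 1. Query the variances $\Sigma_{ii}$, form $b$ and $h$ as in (3), and set $a:=b+h$.
> 2. Repeat $4\Lambda$ times:
>    - Compute $\hat F_l(\theta a)$ for every $l$, using the current $a$.
>    - Double $a_l$ at every $l$ with $\hat F_l(\theta a)\ge\theta/2$.
> 3. Fix $a$ from now on, and set $\nu:=\omega a$.
> 4. For $j=1,\dots,\Lambda+\lceil\log_4(1/\eta)\rceil$:
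>    - Let $\omega_j=\omega$ if $j\le\Lambda$, and $\omega_j=0$ otherwise.
>    - Let $W$ be the entrywise least vector with $AW\ge0$ and $W_l\ge\max\{\omega_j,\hat F_l(\nu)-\eta\}$ for all $l$.
>    - Set $\nu:=AW$.
> 5. Return $L+\nu$.

The least vector in step 4 exists because the feasible set is nonempty, closed, bounded below and closed under entrywise minima (Fact 1). Finding it is a linear complementarity problem with an $M$-matrix. Chandrasekaran's algorithm [Cha] solves such a problem using at most $n$ linear systems.

**Theorem 4.** *Let $L$ be any Laplacian, and let $\mu\ge0$ be such that $\Theta=L+\mu\succ0$. If all variance queries are answered with tolerance $\tau$, then ScreenAndRefine returns an $\varepsilon$-spectral approximation of $\Theta$. Consequently, for an absolute constant $C$, it succeeds with probability $1-\delta$ given*
$$m=O\Big(\varepsilon^{-4}\log^C\frac n{\varepsilon\delta}\Big)$$
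*samples. It uses $\operatorname{poly}(n,m)$ arithmetic operations, comparisons and square roots.*

### 5.1 Finding a screening mass

The goal of step 2 is to make $V=G\mu$ uniformly small while keeping $a$ admissible. We first show that a round adds little in the spectral order.

**Lemma 6.** *Suppose $a$ is admissible, and let $D$ be the set of vertices doubled in the next round. Then $a\mathbf 1_D\preceq(16\Lambda/\theta)\Theta$.*

*Proof.* Let $u=(A+\mu)^{-1}\mu\ge0$. Then $au=\mu-\Theta u$, so $\Sigma(au)=\mathbf 1-u\le1$. By Lemma 1, $au\preceq\Theta$. It therefore suffices to show that $u_l\ge\theta/(16\Lambda)$ for every $l\in D$.

Let $z=(A+\mu)^{-1}e_l$. Then $\sum_j\mu_jz_j=u_l$ and
$$\varphi_l^2-z=G(\mu z)=\sum_j\mu_jz_j\,\varphi_j^2 .$$
We use $\psi=\sqrt{\varphi_l^2-z}$ in (5). The triangle inequality in $\ell_2$, applied on each edge, gives
$$\|\psi\|_L^2\le\sum_j\mu_jz_j\|\varphi_j\|_L^2\le\Lambda u_l .$$
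Also $(\varphi_l-\psi)^2\le z$, so $\|\varphi_l-\psi\|_\mu^2\le u_l$. Finally $\|\psi\|_a^2=u_l$. Hence
$$F_l(\theta a)\le(\Lambda+1)u_l+2\theta\sqrt{u_l}.$$
If $u_l<\theta/(16\Lambda)$, this is less than $\theta/4$. Since $G(\theta a)=\theta\le 1$ and $\eta\le\theta/4$, Lemma 4 then shows that $l\notin D$. ∎

The converse is more delicate. A vertex that needs more mass could have a low score because $\varphi_l$ reaches a region where the guess $\theta a$ is already too large. The next proof shows that this cannot happen where the potential of the undoubled vertices is largest.

**Lemma 7.** *Suppose $a$ is admissible, and let $N$ be the set of vertices not doubled in the next round. Then $G(\mu\mathbf 1_N)\le s/2$.*

*Proof.* Suppose that $P=G(\mu\mathbf 1_N)$ has maximum $P_l>s/2$. At a maximum, $(AP)_l\ge a_lP_l>0$, so $l\in N$. We will show that $F_l(\theta a)\ge\theta$, which contradicts $l\in N$.

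Write $\varphi=\varphi_l$ and $w=\varphi^2$. Let $\lambda=\Lambda^4$ and $\pi=(\lambda/P_l)\,\mu\mathbf 1_N$. Then $\pi\le(2\lambda/s)\mu$, and $G\pi\le\lambda$ with equality at $l$. Put $z=(A+\pi)^{-1}e_l$, so that $0\le z\le w$ and $A(w-z)=\pi z$.

We have $(A+\pi)G\pi\le(1+\lambda)\pi$. Multiplying by $z^T$ gives $\lambda\le(1+\lambda)\pi^Tz$. Since $(a+\pi)^Tz=1$, it follows that
$$a^Tz\le1/\lambda. \tag{6}$$

Let $\psi$ be the minimizer in (5) for $\nu=\theta a$, and put $\mathcal E=\|\psi\|_L^2+\|\varphi-\psi\|_\mu^2$. Then
$$F_l(\theta a)=\mathcal E+2\theta\langle\varphi,\psi\rangle_a .$$

*The set where $\psi$ is small has little weight.* Let $Z=w-z-\psi_+^2$ and $U=\{i:Z_i>0\}$. Edges inside $U$ cancel in $\sum_{i\in U}(LZ)_i$, and edges leaving $U$ contribute positively, so this sum is nonnegative. The function $x\mapsto x_+^2$ has a $2$-Lipschitz derivative, so $L(\psi_+^2)\ge2\psi_+\cdot L\psi-\Gamma(\psi)$. Since $L(w-z)=\pi z-a(w-z)$, we obtain
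$$\sum_Ua(w-z)\le\sum_U\pi z-2\sum_U\psi_+\cdot L\psi+\sum_U\Gamma(\psi).$$
On $U$ we have $\psi_+<\varphi$ and $z<\varphi^2-\psi_+^2\le2\varphi(\varphi-\psi)$. We bound the three terms in turn.

- The first is at most $2\|\varphi\|_\pi\|\varphi-\psi\|_\pi\le2\sqrt\lambda\sqrt{2\lambda\mathcal E/s}\le3\lambda\sqrt{\mathcal E/s}$.
- On $U$, Lemma 4 gives $L\psi\ge-\theta a\varphi$. So the second is at most $2\theta\|\varphi\|_a^2=2\theta$.
- The third is at most $2\|\psi\|_L^2\le2\mathcal E$.

Together with (6), this gives
$$a^Tz+\sum_Ua(w-z)\le q:=\frac1\lambda+2\theta+2\mathcal E+3\lambda\sqrt{\mathcal E/s}. \tag{7}$$

*The score is large.* Outside $U$ we have $\psi_+^2\ge w-z$, and hence $\varphi\psi_+\ge w-z$. Since $a^Tw=1$, (7) implies $\langle\varphi,\psi_+\rangle_a\ge1-q$.

A vertex with $\psi_i<0$ either lies in $U$ or has $w_i=z_i$. So (7) also gives $\sum_{i:\psi_i<0}a_iw_i\le q$. Moreover $\|\psi_-\|_L\le\|\psi\|_L$ and $\psi_-\le|\varphi-\psi|$, so admissibility gives $\|\psi_-\|_a^2\le K\|\psi_-\|_\Theta^2\le K\mathcal E$. Therefore
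$$2\theta\langle\varphi,\psi_-\rangle_a\le2\theta\sqrt{qK\mathcal E}\le\frac{\mathcal E}2+2\theta\Lambda^3q .$$
Combining the two bounds,
$$F_l(\theta a)\ge\frac{\mathcal E}2+2\theta-4\theta\Lambda^3q .$$
Finally, $8\theta\Lambda^3\le\frac14$, and
$$12\theta\Lambda^7\sqrt{\mathcal E/s}\le\frac{\mathcal E}4+\frac{144\theta^2\Lambda^{14}}s=\frac{\mathcal E}4+\frac{144\theta}\Lambda .$$
Thus $4\theta\Lambda^3q\le\mathcal E/2+O(\theta/\Lambda)$, and $F_l(\theta a)\ge\theta$. ∎

**Lemma 8.** *The mass $a$ is admissible throughout step 2. At the end of that step, $V\le s$.*

*Proof.* By Lemmas 3 and 6 and induction on the rounds,
$$L+a\preceq(18+64\Lambda^2/\theta)\Theta\preceq K\Theta$$
at all times. By Lemma 3, $b\le a\le3nKb$, so each coordinate is doubled at most $\log_2(3nK)\le2\Lambda$ times.

Let $G_t$ and $N_t$ be the Green's function and the undoubled set in round $t$. Every vertex lies in $N_t$ for at least $2\Lambda$ of the $4\Lambda$ rounds. The final $G$ is entrywise at most each $G_t$, so Lemma 7 gives
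$$G\mu\le\frac1{2\Lambda}\sum_{t=1}^{4\Lambda}G_t(\mu\mathbf 1_{N_t})\le s. \qquad ∎$$

### 5.2 Refining the potential

**Lemma 9.** *At the end of step 4, $\nu\ge0$ and $0\le G(\mu-\nu)\le3\eta$.*

*Proof.* Write $W=G\nu$ for the current potential and $W'$ for the next one. Initially $W=\omega\mathbf 1$, and $\nu\ge0$ holds by construction.

If $W\le1$, then $\hat F_l(\nu)-\eta\le V_l$ by Lemma 4. So $V+\omega_j\mathbf 1$ is feasible in round $j$, and $W'\le V+\omega_j$. By induction, $W\le V+\omega\le2s$ throughout. Hence Lemma 5 applies to $\Delta=\mu-\nu$ with $r=3s$ and $v=V-W$. Writing $Q_l=\|(\mu-\nu)\varphi_l\|_\Sigma^2$, we also have
$$W'_l\ge\max\{\omega_j,\;V_l-Q_l-2\eta\}. \tag{8}$$

*The first $\Lambda$ rounds.* Suppose $W\ge tV$ for some $t\in[0,1]$. This holds initially with $t=\omega/s=\Lambda^{-38}$. Then $-\omega\le v\le(1-t)V$. Let $\rho=A\varphi_l$. Both $\rho$ and $\Sigma$ are entrywise nonnegative, so
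$$\|v\rho\|_\Sigma^2\le\|v_+\rho\|_\Sigma^2+\|v_-\rho\|_\Sigma^2\le(1-t)^2\|V\rho\|_\Sigma^2+4K\omega^2 .$$
Put $\xi=2s\sqrt\Lambda$. Apply Lemma 5 with $\beta=s$, once to $\Delta=\mu$ and once to $\Delta=\mu-\nu$. Using (2), we get
$$\|V\rho\|_\Sigma\le\|\mu\varphi_l\|_\Sigma+\xi\le\sqrt{V_l}+\xi,\qquad\sqrt{Q_l}\le\|v\rho\|_\Sigma+\xi .$$
Thus $\sqrt{Q_l}\le\sqrt{(1-t)^2V_l+4K\omega^2}+2\xi$. The quantity under the root is at most $2s$, so
$$Q_l+2\eta\le(1-t)^2V_l+4K\omega^2+20s^{3/2}\Lambda^{1/2}+2\eta\le(1-t)^2V_l+26\Lambda^{-175}.$$
The last term is at most $\gamma\omega=\Lambda^{-174}$. By (8), $W'\ge(2t-t^2)V-\gamma\omega$ and $W'\ge\omega$. Together these give
$$W'\ge t'V,\qquad\text{where } t'=\frac{2t-t^2}{1+\gamma}.$$
If $t\le\frac12$, then $t'\ge1.4t$. If $t\ge\frac12$, then $1-t'\le\frac12(1-t)+\gamma$. So after $O(\log\Lambda)\le\Lambda$ rounds, $t$ reaches $1-3\gamma$ and stays at least that large. After round $\Lambda$,
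$$\|v\|_\infty\le\max\{\omega,3\gamma s\}=3\Lambda^{-136}\le\frac1{100K}.$$

*The remaining rounds.* Suppose $\beta=\|v\|_\infty\le1/(100K)$. By Lemma 5,
$$\sqrt{Q_l}\le2\beta\sqrt K+\sqrt{3s\beta}+\beta\sqrt\Lambda ,$$
so $Q_l\le18K\beta^2+6s\beta\le\beta/4$. Since $\omega_j=0$, (8) gives $0\le V-W'\le\beta/4+2\eta$, which is again at most $1/(100K)$. After $\lceil\log_4(1/\eta)\rceil$ such rounds, the error is at most $3\eta$. ∎

*Proof of Theorem 4.* Apply Lemma 2 to $\Delta=\mu-\nu$, with $\beta=3\eta$ and $r=3s$. Since $A\preceq K\Theta$, the relative spectral error of $L+\nu$ is at most
$$K\big(3\eta+6\sqrt{\eta s}\big)=3\varepsilon^2\Lambda^{-40}+6\varepsilon\Lambda^{-11}\le\varepsilon .$$
The algorithm makes $O(\log(n/\varepsilon))$ batches of $n$ queries, with $\tau^{-2}=16\varepsilon^{-4}\Lambda^{620}$. Answering each batch with fresh samples and taking a union bound gives the sample complexity. ∎

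### 5.3 Unknown graph and weights

**Theorem 5.** *There is a polynomial-time algorithm with the following guarantee. Given $d,\kappa,\varepsilon,\delta$ and*
$$m=O\Big(\frac d{\kappa^2}\log\frac2\kappa\,\log\frac n\delta+\frac1{\kappa^2\varepsilon^4}\log^C\frac n{\varepsilon\delta}\Big)$$
*samples from a $\kappa$-nondegenerate GFF of maximum degree at most $d$, it returns with probability $1-\delta$ a GFF on the true graph whose precision matrix is an $\varepsilon$-spectral approximation of $\Theta$.*

*Proof.* We use the following result of [KKMM, Theorem 1 and its formal version]: the graph of a $\kappa$-nondegenerate attractive GGM can be recovered in polynomial time, with probability $1-\delta/3$, from $O(d\kappa^{-2}\log(2/\kappa)\log(n/\delta))$ samples.

Next, using $m'$ fresh samples, regress each $X_i$ on its neighborhood $J$ by least squares. The true coefficient of $X_j$ is $c_{ij}/\Theta_{ii}$, and the noise variance is $1/\Theta_{ii}$. Let $S_J$ be the sample covariance of $X_J$. Given the design, the error in this coefficient is centered Gaussian with variance $(S_J^{-1})_{jj}/(m'\Theta_{ii})$.

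If $m'$ is at least a large multiple of $d+\log(n/\delta)$, then with probability $1-\delta/9$ we have $S_J\succeq\Sigma_J/2$ for all these neighborhoods [Ver, Theorem 4.6.1]. In that case $(S_J^{-1})_{jj}\le2(\Sigma_J^{-1})_{jj}\le2\Theta_{jj}$, so the coefficient has relative standard deviation at most $\kappa^{-1}\sqrt{2/m'}$. The residual variance estimates $1/\Theta_{ii}$ with relative error $O(\sqrt{\log(n/\delta)/m'})$.

Let $\tau$ be the tolerance for accuracy $\varepsilon/3$, and take $m'=O(d+\kappa^{-2}\tau^{-2}\log(n/\delta))$. For each edge, divide the fitted coefficient by the residual variance at one of its endpoints. This gives estimates $\hat c_{ij}\in(1\pm\tau/4)c_{ij}$ on all edges, except with probability $\delta/3$.

Let $\hat L$ be the Laplacian with these weights. Then $\hat L+\mu$ is a $(\tau/4)$-spectral approximation of $\Theta$. So a variance query to the true model with tolerance $\tau/4$ is a valid query to the model $\hat L+\mu$ with tolerance $\tau$. By Theorem 4, ScreenAndRefine$(\hat L,\varepsilon/3)$ returns an $(\varepsilon/3)$-spectral approximation of $\hat L+\mu$, except with probability $\delta/3$. This is an $\varepsilon$-spectral approximation of $\Theta$. ∎

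## 6 Information-theoretic lower bounds

All three bounds rest on the same idea: a spectral approximation reveals the vector $\Theta f$ accurately whenever $f$ has low energy.

**Lemma 10.** *Let $\emptyset\ne I\subseteq[n]$, let $f\in\mathbb R^n$, and let $\Theta_x=\Sigma_x^{-1}$, for $x\in\{\pm1\}^I$, be precision matrices with the following properties.*

- *For $i\in I$, the entry $(\Theta_xf)_i$ depends only on $x_i$, and its two values differ by at least $2\alpha$.*
- *We have $\|f\|_{\Theta_x}^2\le E$, and the $I\times I$ block of $\Theta_x$ has norm at most $B$, where $\varepsilon^2BE/\alpha^2\le|I|/20$.*
- *If $x$ and $x'$ differ in one coordinate, then $\|\Sigma_x^{1/2}(\Theta_{x'}-\Theta_x)\Sigma_x^{1/2}\|_F\le r$.*

*Then any estimator that returns an $\varepsilon$-spectral approximation with probability at least $2/3$ on every $\Theta_x$ uses more than $1/(10r^2)$ samples.*

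*Proof.* Decode $x_i$ by rounding $(\hat\Theta f)_i$ to the nearer of its two possible values. When the estimator succeeds, $z=(\hat\Theta-\Theta_x)f$ satisfies
$$\|z_I\|_2^2\le B\|z\|_{\Sigma_x}^2\le\varepsilon^2BE .$$
So at most $|I|/20$ coordinates are decoded wrongly. The expected fraction of errors is therefore at most $\frac13+\frac1{20}<0.4$.

Suppose $m\le1/(10r^2)$. If $m\geq1$ then $r<1/2$, and since $t-\log(1+t)\le t^2$ for $t\ge-1/2$, neighboring models have KL divergence at most $r^2/2$ per sample. By Pinsker's inequality, their $m$-fold products are within total variation distance $0.16$. Assouad's lemma [Tsy] then forces an expected fraction of errors of at least $0.42$ for some $x$, a contradiction. ∎

**Theorem 6.** *There is a constant $c>0$ such that the following holds for all large even $n$ and all $\varepsilon\le1/40$. Returning an $\varepsilon$-spectral approximation with probability at least $2/3$ requires at least*

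1. *$c\min\{\varepsilon^{-4},n\varepsilon^{-2}\}$ samples for $\frac15$-nondegenerate GFFs $L+\mu$, where $L$ is the known Laplacian of a cubic expander;*
2. *$cn/\varepsilon^2$ samples for the $\frac13$-nondegenerate attractive models $D(L+n^{-2}\mathbf 1)D$, where $L$ is the path Laplacian and $D$ is diagonal with entries in $1\pm30\varepsilon/n$;*
3. *$cn/\varepsilon^2$ samples for $\frac1{3\sqrt n}$-nondegenerate GFFs on a known star.*

*Proof.* We check the hypotheses of Lemma 10 in each case.

(1) Take a cubic graph with unit weights and spectral gap $\lambda_2=\Omega(1)$. Put
$$\zeta=\max\{1600\varepsilon^2,1/n\}\le1,\qquad\alpha=20\varepsilon\sqrt\zeta\le\zeta/2 .$$
Let $I=[n]$, $\mu_i=\zeta+\alpha x_i$ and $f=\mathbf 1$. The diagonal of $\Theta_x$ is at most $4.5$, which gives nondegeneracy.

We have $\Theta_xf=\mu$. We may take $E=\frac32\zeta n$ and $B=8$, so that $\varepsilon^2BE/\alpha^2=0.03n$. Separating the constant eigenvector of $L+(\zeta/2)\mathbf 1$ gives
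$$(\Sigma_x)_{ii}\le\frac2{\zeta n}+\frac1{\lambda_2}=O(1).$$
Flipping $x_i$ changes $\Theta_x$ by $\pm2\alpha e_ie_i^T$, so $r^2=O(\alpha^2)=O(\varepsilon^2\zeta)$.

(2) Let $I$ be the set of even interior vertices of the path, so $|I|\ge n/3$. Extend $x$ by zero outside $I$. Put $\alpha=30\varepsilon/n$, $D=\operatorname{diag}(\mathbf 1+\alpha x)$ and $f=\mathbf 1$. For $i\in I$,
$$(\Theta_xf)_i=2\alpha x_i(1+\alpha x_i)+n^{-2}(1+\alpha x_i)^2 ,$$
and the two values differ by at least $4\alpha$. Also $\|f\|_{\Theta_x}^2\le n\alpha^2+2/n\le3/n$, and the $I\times I$ block is diagonal with entries at most $3$. Thus $\varepsilon^2BE/\alpha^2=n/100\le|I|/20$.

Flipping $x_i$ multiplies row $i$ and column $i$ by $1+t$, where $|t|=O(\alpha)$. The Frobenius norm in Lemma 10 is then at most $2k+k^2$, where $k=|t|\sqrt{(\Theta_x)_{ii}(\Sigma_x)_{ii}}$. The diagonal entries of $(L+n^{-2}\mathbf 1)^{-1}$ are at most $n+L^+_{ii}\le2n$. Hence $r=O(\varepsilon/\sqrt n)$.

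(3) Let $o$ be the center and $I$ the set of leaves, and put $\alpha=10\varepsilon\le\frac14$. Give leaf $i$ edge weight $1+\alpha x_i$ and mass $1-\alpha x_i$, and give the center no mass. Each leaf has diagonal entry $2$, and the center has diagonal entry at most $\frac54|I|$, which gives nondegeneracy.

For $f=e_o$ we have $(\Theta_xf)_i=-1-\alpha x_i$. Taking $E=2|I|$ and $B=2$ gives $\varepsilon^2BE/\alpha^2=|I|/25$.

Flipping $x_i$ changes $\Theta_x$ by $\pm2\alpha(e_oe_o^T-e_oe_i^T-e_ie_o^T)$. A Schur complement computation gives $(\Sigma_x)_{oo}=2/((1-\alpha^2)|I|)$. Also $(\Sigma_x)_{ii}\le1/\mu_i\le2$. Hence $r=O(\varepsilon/\sqrt n)$. ∎
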